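\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[hmargin=0.9in,vmargin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Condition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\mA}{\mathcal A}
\newcommand{\mG}{\mathcal G}
\newcommand{\mF}{\mathcal F}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}

\title{\bfseries Minimax Decentralized Validation with Abnormal and Arbitrarily Heterogeneous Clients}
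\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized federated learning, models are compared on validation data held by the clients, some of which may be abnormal. If the normal clients are heterogeneous, any choice that is common to all clients has an error floor that more data cannot remove. We show that heterogeneity costs only a constant factor once each client may make its own final choice. Consider $K$ candidates, a bounded loss, and $M$ clients with $n$ observations each, of which an unknown fraction $\varrho\le1/2$ is abnormal. In one pass through the network, the normal clients can match the average risk of their best common candidate up to $C\{\sqrt{\log K/(Mn)}+\varrho/\sqrt n\}$. No relation among their distributions is assumed, yet this is the minimax rate even when the distributions are identical. The proof rests on an oracle inequality for local selection that has no additive remainder. We also determine the minimax rate for every $\varrho<1$, for both bounded and squared losses, and extend the upper bound to VC classes and nonconvex parametric models.
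\end{abstract}

\section{Introduction}
\label{sec:intro}

Decentralized federated learning (DFL) lets a network of clients train models while their data stay in place. Every application of DFL involves a choice among tuning parameters, model classes, or defenses against poisoned data. The validation data for this choice are held by the same clients as the training data, and two difficulties then meet. Some clients are abnormal, so that their validation losses are misleading. The normal clients are heterogeneous, so that they may disagree for good reasons. A client with unusual losses can be of either kind.

Existing approaches are of two main types. Those of the first type reach a common decision by robust aggregation or by downweighting suspicious clients. A recent example is the adaptive DFL (aDFL) method of \citet{wu2025}, whose tuning parameter is chosen by a pessimistic, trust-weighted cross-validation. Those of the second type let each client adapt a shared model to its own data \citep{li2021,allouah2024}.

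Both types leave a gap. Let there be $M$ clients with $n$ observations each, write $N=Mn$, and let $\varrho$ be the abnormal fraction. When the normal clients share one distribution, the unavoidable cost of contamination is of order $\varrho/\sqrt n$ \citep{qiaovaliant2018,yin2018}. When they do not, a common decision has an error that persists as $n\to\infty$ \citep{karimireddy2022}. The validation guarantee of \citet{wu2025} is a consistency statement that needs $\varrho\to0$ and well-separated abnormal clients, and they leave open how to prevent heterogeneity from shifting their criterion. Validating locally avoids these problems, but costs $\sqrt{\log K/n}$ for $K$ candidates and gains nothing from the network. The best guarantee we know of under unrestricted heterogeneity comes from online learning \citep{christiano2016}, and its contamination term is $\sqrt{\varrho/n}$ up to logarithms.

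We close this gap with a method that we call ballot cross-validation (BCV). A weight vector over the candidates travels through the network. Each client improves it on its own data and keeps the result for itself. The client then casts a ballot of bounded influence, which reports how much it would have gained from each candidate \emph{after} this improvement. A normal client with unusual data thus makes large corrections locally, and needs only a limited vote.

Our contributions are twofold. \textbf{Algorithmically}, BCV needs one pass through any strongly connected network, $K$ numbers per message, and $O(nK)$ operations per client. It uses neither trusted data nor knowledge of $\varrho$. \textbf{Theoretically}, for $\varrho\le1/2$ and $\log K\le N$, we show that the minimax regret against the best common candidate has order
\begin{equation}
\label{eq:rate}
\sqrt{\frac{\log K}{N}}+\frac{\varrho}{\sqrt n},
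\end{equation}
whether the normal clients are identically distributed or completely unrelated. The contamination term has no logarithmic factor and does not depend on $K$. For this reason the result extends from validation to learning over large model classes.

Section~\ref{sec:review} discusses earlier work. Section~\ref{sec:standard} formulates the problem and shows the limit of a common choice. Section~\ref{sec:robust} presents BCV and its theory, and Section~\ref{sec:con} concludes. All proofs are in the appendix.

\section{Related Work}
\label{sec:review}

\textbf{Robust learning of a common model.}
For identically distributed normal clients, the lower bound $\varrho/\sqrt n$ appears in \citet{qiaovaliant2018} and \citet{yin2018}. For classes of VC dimension $d$, \citet{konstantinov2020} obtain a contamination term $\varrho\sqrt{d/n}$ up to logarithms, and \citet{jain2020} obtain $\varrho\sqrt{\log(1/\varrho)/n}$ given enough clients. For heterogeneous clients, \citet{karimireddy2022} and \citet{allouah2023} characterize an error floor that is proportional to a measure of heterogeneity. \citet{peng2026} study the corresponding learning error under label poisoning in decentralized networks.

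\textbf{Robust personalized learning.}
Personalization as a defense is proposed by \citet{li2021} and analyzed by \citet{allouah2024}, with guarantees that depend on the similarity of the clients. \citet{qiao2018} allows arbitrary covariate distributions, but assumes noiseless labels from a common classifier. The closest work is \citet{christiano2016}. It treats prediction with expert advice by many users, some of them dishonest, and uses the same benchmark as we do. It builds on the specialist technique \citep{freund1997s,koolen2012}, which charges for describing the set of honest users. In our setting this charge appears under a square root, giving $\sqrt{\log K/N}+\sqrt{\varrho/n}$ up to logarithms.

\textbf{Learning without harm.}
Our local update is the Prod rule \citep{cesabianchi2007} applied to excess losses \citep{gaillard2014}. Rules of this replicator type are known not to increase the expected risk \citep{borgers2004}. \citet{evendar2008} ask for small regret to the best expert together with almost no regret to the average expert. They show that, on arbitrary sequences of length $n$, regret $O(\sqrt n)$ to the best forces regret of order $\sqrt n$ to the average. Theorem~\ref{thm:local} below gives an exact exponential inequality showing that this conflict disappears for independent samples. The shared vector in BCV is updated by exponential weights \citep{freund1997h}.

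To our knowledge, then, earlier bounds that are nearly linear in $\varrho$ and retain the pooled rate require similar clients, while those for arbitrary clients scale as $\sqrt\varrho$. BCV removes this trade-off.

\section{Standard Decentralized Cross-Validation}
\label{sec:standard}

We first fix notation. A vector $v\in\mathbb R^K$ has entries $v(k)$, and functions and products of vectors are taken entrywise. Write $\ip uv=\sum_ku(k)v(k)$ and $x_+=\max(x,0)$. For a nonnegative vector $v$, the notation $q\propto v$ means $q=v/\sum_kv(k)$. The Kullback--Leibler divergence and the total variation distance are $\KL$ and $\TV$. The letter $C$ denotes a universal constant that may change between occurrences, and $\asymp$ denotes equality up to universal constants.

\subsection{Problem Description}

There are $M$ clients, each with $n\ge3$ validation observations, and $N=Mn$. A fixed but unknown set $\mA$ of clients is abnormal. Let $\mG$ be its complement, and let $\varrho=|\mA|/M<1$. There are $K\ge2$ candidates. They may have been fitted on separate, possibly poisoned, training data, on which we condition. A candidate may also assign different models to different clients. For example, candidate $k$ may be the output of aDFL with the $k$th value of its tuning parameter.

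Let $\ell_{mi}(k)$ be the loss of candidate $k$ on observation $i$ of client $m$. Let $\mF_m$ be the $\sigma$-field generated by the validation data, random coins and messages of clients $1,\dots,m$.

\begin{assumption}[Bounded loss]
\label{ass:bounded}
For all $m$ and $i$, we have $\ell_{mi}\in[0,1]^K$.
\end{assumption}

\begin{assumption}[Fresh validation data]
\label{ass:fresh}
For each $m\in\mG$, the observations of client $m$ are independent draws from some distribution $P_m$. These observations and the client's coins are independent of $\mF_{m-1}$.
\end{assumption}

Nothing relates the distributions $P_m$ to one another. The abnormal data need not be independent, identically distributed, or separated from the normal data. They may be chosen with knowledge of every $P_m$ and of all earlier messages. Condition~\ref{ass:fresh} only prevents them from depending on normal validation data that have not yet been used.

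For $m\in\mG$, let $R_m=\E\ell_{m1}$ be the risk vector. A procedure returns a probability vector $\pi_m$ for each client, which then draws its candidate from $\pi_m$. Its regret is
\begin{equation}
\label{eq:regret}
\Reg=\frac1{|\mG|}\sum_{m\in\mG}\ip{\pi_m}{R_m}-\min_{k\le K}\frac1{|\mG|}\sum_{m\in\mG}R_m(k).
\end{equation}
The benchmark is the one in \citet{wu2025}. It is the candidate chosen by an oracle who knows $\mG$ and all the normal distributions.

\subsection{The Limit of a Common Choice}

Standard decentralized cross-validation aims at consensus, that is, $\pi_1=\dots=\pi_M$. The following version of the known heterogeneity floor applies to every such procedure, however it weights or centers the local losses.

\begin{proposition}[Error floor of consensus]
\label{prop:floor}
Let $\varrho\le1/2$ with $\varrho M$ an integer. For every $n$ and every procedure with $\pi_1=\dots=\pi_M$, there is a classification problem with two candidates and $\E\Reg\ge\varrho/2$. In this problem all clients hold i.i.d.\ samples, and the normal clients share one conditional distribution of the response.
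\end{proposition}

Any improvement must therefore allow the clients to disagree.

\section{Robust Decentralized Cross-Validation}
\label{sec:robust}

\subsection{Local Selection without Harm}

Suppose a client receives a probability vector $w$ and refines it with $s$ observations whose risk vector is $R$. The usual PAC-Bayesian inequality \citep{catoni2007} bounds the resulting risk by $\ip\nu R+C\{\KL(\nu\|w)+1\}/\sqrt s$ for every probability vector $\nu$. Every client would pay the additive term $1/\sqrt s$, which rules out the rate \eqref{eq:rate}. We need a rule without this term.

Set $\alpha=1/(2\sqrt s)$ and $\beta=\sqrt s/4$. Starting from $\pi^{(0)}=w$, define
\begin{equation}
\label{eq:prod}
\pi^{(i)}(k)=\pi^{(i-1)}(k)\Big[1-\alpha\big\{\ell_i(k)-\ip{\pi^{(i-1)}}{\ell_i}\big\}\Big],\qquad 1\le i\le s.
\end{equation}
Each $\pi^{(i)}$ is a probability vector.

\begin{theorem}[Oracle inequality without remainder]
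\label{thm:local}
Let $\ell_1,\dots,\ell_s\in[0,1]^K$ be independent with common mean $R$. Then
\begin{equation}
\label{eq:local}
\E\ip{\pi^{(s)}}{e^{\beta R}}\le\frac1{\ip w{e^{-\beta R}}}.
\end{equation}
In particular, $\E\ip{\pi^{(s)}}R\le\ip\nu R+4\KL(\nu\|w)/\sqrt s$ for every probability vector $\nu$.
\end{theorem}

The right-hand side of \eqref{eq:local} is exactly the value attained by the Gibbs distribution proportional to $we^{-\beta R}$, which uses the \emph{true} risk. In this sense, sampling noise costs nothing at inverse temperature $\sqrt s/4$.

\subsection{Ballot Cross-Validation}

We next design the message by which a client influences the others. Its mean should cover the client's regret against each candidate, and it should not allow any client to suppress a candidate by more than a fixed amount. Clipping an empirical regret at a fixed level does not suffice, because the clipping bias adds up over all $M$ clients. We instead convert losses into random signs. Their distribution depends only on the risk difference, so the bias at zero can be removed exactly.

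Client $m$ receives a probability vector $w_m$ and takes three disjoint folds of size $s=\lfloor n/3\rfloor$ from its data. Let $\alpha$ and $\beta$ be as above, and let $h=\beta/s$.

{\sc Stage 1}. On the first fold, run \eqref{eq:prod} from $w_m$. The result is the client's output $\pi_m$.

{\sc Stage 2}. Let $\widehat R$ be the average loss vector on the second fold. Define the caps
\begin{equation}
\label{eq:cap}
T_k=6+(U_k)_+,\qquad U_k=-\beta\widehat R(k)-\log\ip{w_m}{e^{-\beta\widehat R}}.
\end{equation}
Since $\sum_kw_m(k)e^{U_k}=1$, large caps can be given only to a set of candidates with small total weight.

{\sc Stage 3}. For each observation $i$ in the third fold and each $k$, independently draw a sign $\varepsilon_{ik}\in\{-1,1\}$ with mean $\ip{\pi_m}{\ell_{mi}}-\ell_{mi}(k)$. Put $Z_k=h\sum_i\varepsilon_{ik}$. For $T\ge6$ and $|\Delta|\le\beta$, define
\[
\psi_T(z)=\int_0^z\min\Big\{\Big(1+\frac u6\Big)_+,\ 2,\ \Big(\frac{T+12-u}6\Big)_+\Big\}\,du,
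\qquad
F_T(\Delta)=\E\,\psi_T\Big(h\sum_{i=1}^s\varepsilon_i\Big),
\]
where $\varepsilon_1,\dots,\varepsilon_s$ are i.i.d.\ signs with mean $\Delta/\beta$. The ballot is
\begin{equation}
\label{eq:ballot}
b_m(k)=\frac{\psi_{T_k}(Z_k)-F_{T_k}(0)}{F_{T_k}'(0)}.
\end{equation}
Both $F_T(0)$ and $F'_T(0)$ are explicit binomial sums with at most $s+1$ terms. Algorithm~\ref{alg:bcv} collects these steps.

\begin{algorithm}[htb]
\caption{Ballot Cross-Validation}
\label{alg:bcv}
\begin{algorithmic}[1]
\REQUIRE Candidates $1,\dots,K$; shared learning rate $\eta$.
\ENSURE Selectors $\pi_1,\dots,\pi_M$.
\STATE Set $w_1=(1/K,\dots,1/K)$.
\FOR{$m=1,\dots,M$}
\STATE Client $m$ computes $\pi_m$ by \eqref{eq:prod}, the caps by \eqref{eq:cap}, and the ballot $b_m$ by \eqref{eq:ballot}.
\STATE It passes on $w_{m+1}\propto w_me^{\eta b_m}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call a ballot $b_m$ \emph{admissible} if
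\begin{equation}
\label{eq:admissible}
\min_kb_m(k)\ge-4\qquad\text{and}\qquad\ip{w_m}{e^{b_m/3}}\le e^9.
\end{equation}
We show in the appendix that \eqref{eq:ballot} is admissible for every data set. Our main result is the following.

\begin{theorem}[Regret of BCV]
\label{thm:main}
Suppose that Conditions~\ref{ass:bounded} and \ref{ass:fresh} hold and that $\log K\le M$. Let $\eta=(\log K/M)^{1/2}/6$. Then Algorithm~\ref{alg:bcv} satisfies
\[
\E\Reg\le\frac C{1-\varrho}\bigg\{\sqrt{\frac{\log K}N}+\frac\varrho{\sqrt n}\bigg\}.
\]
For each $\delta\in[e^{-M},1)$, with probability at least $1-\delta$,
\[
\Reg\le\frac C{1-\varrho}\bigg\{\sqrt{\frac{\log(K/\delta)}N}+\frac\varrho{\sqrt n}\bigg\}.
\]
Both bounds remain valid if the abnormal clients submit arbitrary admissible ballots.
\end{theorem}

The first term is the cost of validation on $N$ clean pooled observations. BCV retains it with as many as order $\sqrt{M\log K}$ abnormal clients, whereas a contamination term $\sqrt{\varrho/n}$ allows only order $\log K$. There is no breakdown at $\varrho=1/2$. Applied to a grid of aDFL fits, the theorem gives a finite-sample answer to the validation problem left open by \citet{wu2025}, with no convexity, separation or common-parameter assumption. The case $\log K>M$ is easier and is covered in the next subsection.

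\begin{remark}[Networks and manipulated messages]
Suppose that abnormal clients hold corrupted data but follow the protocol, as in \citet{wu2025}. The vector $w_m$ can travel along any fixed walk that visits all clients, which are numbered in order of first visit. Such a walk exists in every strongly connected network. In a connected undirected network it needs fewer than $2M$ steps. If the ballots can be posted through a server or a reliable broadcast, the abnormal clients may also deviate from the protocol. Everyone can then check \eqref{eq:admissible} and replace an inadmissible or missing ballot by zero.
\end{remark}

\subsection{Minimax Optimality}

For very many candidates, for an abnormal majority, and for squared loss, a simpler procedure suffices. It combines the specialist argument of \citet{koolen2012} and \citet{christiano2016}, in the form used by \citet{orseau2017}, with the progressive mixture of \citet{catoni2004}. We include it to complete the minimax picture and do not claim the technique as new.

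Fix $\lambda>0$ and $\gamma\in(0,1/2]$, and let $w_1$ be uniform. Client $m$ computes
\begin{equation}
\label{eq:soft}
q_m^{(i)}\propto w_m\exp\Big(-\lambda\sum_{j\le i}\ell_{mj}\Big),\qquad
\pi_m=\frac1n\sum_{i=0}^{n-1}q_m^{(i)},\qquad
w_{m+1}=(1-\gamma)w_m+\gamma q_m^{(n)}.
\end{equation}
In the \emph{squared-loss problem}, responses and predictions lie in $[0,1]$, and each client may output any prediction function. Under \eqref{eq:soft} it outputs the $\pi_m$-weighted average of the candidates' predictions. Let $\Reg_2$ be the regret \eqref{eq:regret} with $\ip{\pi_m}{R_m}$ replaced by the risk of the output.

\begin{proposition}[Specialist bounds]
\label{prop:soft}
Suppose that Conditions~\ref{ass:bounded} and \ref{ass:fresh} hold. Either let $\gamma=1/2$ and $B=2\log K+2|\mA|$, or let $\gamma\le|\mG|/(2M)$ and $B=\log K+|\mG|\log(e/\gamma)$. Then \eqref{eq:soft} satisfies $\E\Reg\le B/(\lambda n|\mG|)+\lambda/8$. In the squared-loss problem with $\lambda=1/2$, it satisfies $\E\Reg_2\le2B/(n|\mG|)$.
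\end{proposition}

For the next theorem, let $\varrho<1$ be an upper bound on the abnormal fraction, with $\varrho M$ an integer. Let $\mathcal R$ be the minimax value of $\E\Reg$ over all problems that satisfy Conditions~\ref{ass:bounded} and \ref{ass:fresh} and have $|\mA|\le\varrho M$. The infimum runs over all procedures, including centralized ones that see all the data. Define $\mathcal R_2$ in the same way for the squared-loss problem.

\begin{theorem}[Minimax regret]
\label{thm:minimax}
Let $\Gamma=\log\{e/(1-\varrho)\}$. For all $M\ge1$, $n\ge3$ and $K\ge2$,
\begin{align*}
\mathcal R&\asymp\min\bigg\{1,\ \sqrt{\frac{\log K}n},\ \sqrt{\frac{\log K}{(1-\varrho)N}}+\varrho\sqrt{\frac\Gamma n}\bigg\},\\
\mathcal R_2&\asymp\min\bigg\{1,\ \frac{\log K}n,\ \frac{\log K}{(1-\varrho)N}+\frac{\varrho\,\Gamma}n\bigg\}.
\end{align*}
The lower bounds hold even if all clients hold independent i.i.d.\ samples and the normal clients share one conditional distribution of the response. For $\varrho\le1/2$, the order of $\mathcal R$ is also unchanged if the normal clients must be identically distributed while the abnormal data remain arbitrary.
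\end{theorem}

The last statement is the precise sense in which heterogeneity costs only a constant factor. Together with Proposition~\ref{prop:floor}, it shows that the error floor in this problem comes from the demand for a common output.

\subsection{From Validation to Learning}

Since $K$ does not enter the contamination term, the candidates may cover an entire model class. In the following corollary, the minimum in \eqref{eq:regret} is replaced by the infimum over the class.

\begin{corollary}[General model classes]
\label{cor:learn}
Let $n\ge6$, and let the unknown abnormal fraction be $\varrho\le1/2$. Suppose that the normal clients hold independent i.i.d.\ samples from arbitrary distributions, and that the abnormal data are independent of these samples. Consider either
\begin{itemize}
\item[(a)] a class of binary classifiers with VC dimension $1\le d\le N$, under the zero-one loss, with $D=d\log(eN/d)$; or
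\item[(b)] a loss with values in $[0,1]$ that is $L$-Lipschitz in $\theta\in\Theta$, where $\Theta\subset\mathbb R^p$ lies in a ball of radius $r$, with $D=p\log(2+rL\sqrt N)$.
\end{itemize}
Then there is a procedure in which every client outputs a member of the class and
\[
\E\Reg\le C\big(\sqrt{D/N}+\varrho/\sqrt n\big).
\]
\end{corollary}

Part (a) extends the guarantees of \citet{konstantinov2020} and \citet{jain2020} to unrelated normal clients and has a smaller contamination term. Their adversaries, however, may inspect all the normal data. The rate is optimal apart from the factor $\sqrt{\log(eN/d)}$ in its first term. Part (b) requires no convexity.

\section{Conclusion}
\label{sec:con}

We have determined the minimax regret of validation with abnormal and heterogeneous clients. When each client makes its own final choice and a majority is normal, the rate for identically distributed clients is attainable with no assumption on heterogeneity. Several limitations should be noted. First, the adversary may not see normal validation data before they are used, and we do not know whether the same rate holds without this restriction. Second, BCV is sequential and its cost is linear in $K$. Corollary~\ref{cor:learn} is therefore a statistical guarantee rather than an efficient training method, and part (a) shares unlabeled covariates among the clients. Third, the constants were chosen to keep the proofs short, and we have not studied numerical performance.

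\appendix

\section{Proof of Theorem~\ref{thm:local}}

Let $\phi=e^{\beta R}$, $h=\beta/s=1/(4\sqrt s)$ and $t_i=\beta-ih$. Define
\[
\Phi_i=\frac{\ip{\pi^{(i)}}{\phi e^{-t_iR}}}{\ip{\pi^{(i)}}{e^{-t_iR}}}.
\]
Then $\Phi_0=1/\ip w{e^{-\beta R}}$ and $\Phi_s=\ip{\pi^{(s)}}\phi$. It suffices to show that $(\Phi_i)$ is a supermartingale.

Fix $i$ and condition on $\ell_1,\dots,\ell_{i-1}$. Write $\pi=\pi^{(i-1)}$, $\ell=\ell_i$, $q\propto\pi e^{-t_iR}$ and $\bar\phi=\ip q\phi$. Recall that
\[
\Cov_q(f,g)=\tfrac12\sum_{j,k}q(j)q(k)\{f(j)-f(k)\}\{g(j)-g(k)\}.
\]
Since $\phi$ is an increasing function of $R$, we have $S:=\Cov_q(\phi,R)\ge0$.

\emph{Step 1: the change of temperature.} The map $x\mapsto-e^{-hx}$ is increasing and $h$-Lipschitz on $[0,1]$. Hence
\begin{equation}
\label{eq:step1}
\bar\phi-\Phi_{i-1}=\bar\phi-\frac{\ip q{\phi e^{-hR}}}{\ip q{e^{-hR}}}
=\frac{\Cov_q(\phi,-e^{-hR})}{\ip q{e^{-hR}}}\le he^hS.
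\end{equation}

\emph{Step 2: the new observation.} By \eqref{eq:prod}, and since $\alpha|\ip{q-\pi}\ell|\le1/2$,
\begin{equation}
\label{eq:step2}
\Phi_i-\bar\phi=\frac{-\alpha\Cov_q(\phi,\ell)}{1-\alpha\ip{q-\pi}\ell}
\le-\alpha\Cov_q(\phi,\ell)+2\alpha^2|\Cov_q(\phi,\ell)|\,|\ip{q-\pi}\ell|.
\end{equation}
The first term on the right has mean $-\alpha S$.

\emph{Step 3: the second-order term.} Let $q_t\propto qe^{tR}$. Then $q_{t_i}=\pi$, and $\Cov_q(\phi,f)=\bar\phi\ip{q_\beta-q}f$ for every $f$. The quantity
\[
\KL(q_t\|q)+\KL(q\|q_t)=t\ip{q_t-q}R
\]
is nondecreasing in $t\ge0$. Pinsker's inequality therefore gives
\[
4\TV(q_t,q)^2\le\beta\ip{q_\beta-q}R=\beta S/\bar\phi,\qquad0\le t\le\beta.
\]
Because $\ell\in[0,1]^K$, it follows that
\begin{equation}
\label{eq:step3}
|\Cov_q(\phi,\ell)|\,|\ip{q-\pi}\ell|\le\bar\phi\TV(q_\beta,q)\TV(q_{t_i},q)\le\beta S/4.
\end{equation}

By \eqref{eq:step1}--\eqref{eq:step3}, the conditional mean of $\Phi_i-\Phi_{i-1}$ is at most
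\[
S\Big(he^h-\alpha+\frac{\alpha^2\beta}2\Big)\le\frac S{\sqrt s}\Big(\frac{e^{1/4}}4-\frac12+\frac1{32}\Big)\le0.
\]
This proves \eqref{eq:local}. Jensen's inequality and the Gibbs variational inequality then give
\[
\beta\,\E\ip{\pi^{(s)}}R\le-\log\ip w{e^{-\beta R}}\le\beta\ip\nu R+\KL(\nu\|w),
\]
which is the second claim. \qed

\section{Proof of Theorem~\ref{thm:main}}

We study one entry of a ballot, then one normal client, and finally the whole pass.

\begin{lemma}[One entry of a ballot]
\label{lem:ballot}
Let $T\ge6$ and $|\Delta|\le\beta$. Let $Z=h\sum_{i=1}^s\varepsilon_i$, where the $\varepsilon_i$ are i.i.d.\ signs with mean $\Delta/\beta$. Put $b=\{\psi_T(Z)-F_T(0)\}/F_T'(0)$ and $H_T(\Delta)=\E b$. Then
\begin{itemize}
\item[(i)] $-4\le b\le3T+6$ for all values of the signs;
\item[(ii)] $H_T(\Delta)\le2(e^{\Delta/2}-1)$;
\item[(iii)] $H_T(\Delta)\ge\min(\Delta,T)+\frac12\one\{\Delta\ge6\}$;
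\item[(iv)] $\E\exp|b-H_T(\Delta)|\le3$.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the subscript $T$, and all arguments of $F$ and $H$ lie in $[-\beta,\beta]$. By definition, $\psi(0)=0$, $\psi'(0)=1$, $0\le\psi'\le2$ and $-3\le\psi\le2T+9$. Moreover, $\psi'$ is $(1/6)$-Lipschitz, and $\psi''=1/6$ on $(-6,6)$.

For $1\le j\le\min(2,s)$, let $Z^{(j)}$ be obtained from $Z$ by replacing the first $j$ signs with independent uniform variables on $[-1,1]$. Differentiating in the mean of one sign at a time, and using $sh=\beta$, gives
\[
F'(\Delta)=\E\psi'(Z^{(1)}),\qquad F''(\Delta)=\frac{s-1}s\,\E\psi''(Z^{(2)}),
\]
with $F''=0$ when $s=1$. Also $\E(Z^{(j)}-\Delta)^2\le h^2(s+j^2)\le1/4$. Consequently,
\begin{equation}
\label{eq:F}
F'\ge0,\qquad|F'-\psi'|\le\tfrac1{12},\qquad|F''|\le\tfrac16,\qquad F''(\Delta)\ge0\ \text{ for }|\Delta|\le3.
\end{equation}
The last claim holds because Chebyshev's inequality gives $\mathbb P(|Z^{(2)}|\ge6)\le1/36<1/2$ when $|\Delta|\le3$. In particular $11/12\le F'(0)\le13/12$. Since $|\psi(z)-z|\le z^2/12$, we also have $|F(0)|\le sh^2/12=1/192$. These bounds and the range of $\psi$ give (i).

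The function $H=\{F-F(0)\}/F'(0)$ is nondecreasing, with $H(0)=0$, $H'(0)=1$ and $|H''|\le2/11$. For $\Delta\ge-3$,
\[
H(\Delta)\le\Delta+\frac{\Delta^2}{11}\le\Delta+\frac{\Delta^2}4+\frac{\Delta^3}{24}\le2(e^{\Delta/2}-1).
\]
For $\Delta<-3$, we have $H(\Delta)\le H(-3)\le-3+9/11<-2$. This proves (ii).

By \eqref{eq:F}, $H'\le1$ on $[-3,0]$ and $H'\ge1$ on $[0,3]$. For $\Delta\le-3$ we have $\psi'(\Delta)\le1/2$, so $H'(\Delta)\le7/11$. For $3\le\Delta\le T$ we have $\psi'(\Delta)\ge3/2$, so $H'(\Delta)\ge17/13$. Thus $H(\Delta)\ge\Delta$ for all $\Delta\le T$, and $H(\Delta)\ge\Delta+12/13$ for $6\le\Delta\le T$. Monotonicity covers $\Delta>T$, which proves (iii).

Changing one sign changes $b$ by at most $4h/F'(0)\le5h$. The bounded-differences inequality gives $\E e^{\pm(b-\E b)}\le\exp(25sh^2/8)\le e^{1/4}$, and (iv) follows.
\end{proof}

By (i) and \eqref{eq:cap}, $-4\le b_m(k)\le24+3(U_k)_+$. Therefore
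\[
\ip{w_m}{e^{b_m/3}}\le e^8\sum_kw_m(k)(1+e^{U_k})=2e^8.
\]
So the ballot \eqref{eq:ballot} is admissible whatever the data are. For every admissible ballot and every $0<\eta\le1/6$, write $\Lambda_m=\eta^{-1}\log\ip{w_m}{e^{\eta b_m}}$. Then
\begin{equation}
\label{eq:Lambda}
-4\le\ip{w_m}{b_m}\le\Lambda_m\le27,\qquad\Lambda_m\le\ip{w_m}{b_m}+C\eta.
\end{equation}
The first chain follows from Jensen's inequality. The second bound follows from $\log x\le x-1$, $e^x\le1+x+x^2e^{|x|}$, and $\ip{w_m}{b_m^2e^{|b_m|/6}}\le C\ip{w_m}{e^{|b_m|/3}}\le C$.

\begin{lemma}[One normal client]
\label{lem:client}
Let $m\in\mG$, and put $\Delta_m(j)=\beta\{\ip{\pi_m}{R_m}-R_m(j)\}$. For each fixed $k$, there is an $\mF_m$-measurable variable $\Xi_m$ such that
\[
\Delta_m(k)\le b_m(k)-\ip{w_m}{b_m}+\Xi_m,\qquad
\E(\Xi_m\mid\mF_{m-1})\le0,\qquad
\E(e^{|\Xi_m|}\mid\mF_{m-1})\le C.
\]
\end{lemma}

\begin{proof}
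Condition on $\mF_{m-1}$ and drop the index $m$. Then $w$ is fixed and the three folds are independent.

Let $V=\log\ip w{e^\Delta}=\beta\ip\pi R+\log\ip w{e^{-\beta R}}$. Both $V$ and $\Delta$ depend only on the first fold. Theorem~\ref{thm:local} and Jensen's inequality give
\begin{equation}
\label{eq:V}
\E e^V\le1.
\end{equation}
Next let $q\propto we^{-\beta R}$, $\xi=\beta(R-\widehat R)$ and $\zeta=\log\sum_jq(j)e^{\xi(j)-\xi(k)}$. The variable $\zeta$ depends only on the second fold. Hoeffding's lemma gives $\E e^\zeta\le\exp(sh^2/2)=e^{1/32}$. Since $x_+\le e^{x-1}$, we obtain
\begin{equation}
\label{eq:zeta}
\E(\zeta-3)_+\le e^{1/32-4}<1/2.
\end{equation}
Substituting the definitions gives $\Delta(k)-U_k=V+\zeta$. Because $T_k\ge6$ and $T_k\ge6+U_k$,
\begin{equation}
\label{eq:overflow}
\{\Delta(k)-T_k\}_+\le(V-3)_++\one\{\Delta(k)\ge6\}(\zeta-3)_+.
\end{equation}

Given the first two folds, for each $j$ the signs $\varepsilon_{ij}$ are i.i.d.\ in $i$ with mean $\Delta(j)/\beta$. Thus Lemma~\ref{lem:ballot} applies, and $b(j)$ has conditional mean $\bar b(j)=H_{T_j}\{\Delta(j)\}$. Define
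\[
\Xi=\big\{(V-3)_++\ip wb\big\}+\one\{\Delta(k)\ge6\}\big\{(\zeta-3)_+-\tfrac12\big\}+\big\{\bar b(k)-b(k)\big\}.
\]
Lemma~\ref{lem:ballot}(iii) and \eqref{eq:overflow} give $\Delta(k)-b(k)+\ip wb\le\Xi$, which is the first claim.

The third term of $\Xi$ has mean zero. The second has nonpositive mean, by \eqref{eq:zeta} and the independence of the first two folds. For the first term, Lemma~\ref{lem:ballot}(ii) and Jensen's inequality give
\[
\ip w{\bar b}\le2\big(\ip w{e^{\Delta/2}}-1\big)\le2(e^{V/2}-1).
\]
Also $(V-3)_+\le(e^{V/2}-1)^2$, since $V-3\le V^2/4\le(e^{V/2}-1)^2$ for $V\ge0$. Adding the two bounds yields
\[
(V-3)_++\ip w{\bar b}\le e^V-1.
\]
By \eqref{eq:V}, the first term also has nonpositive mean. Hence $\E\Xi\le0$.

Finally, \eqref{eq:Lambda} gives $|\Xi|\le28+V_++\zeta_++|\bar b(k)-b(k)|$. Lemma~\ref{lem:ballot}(iv) and the independence of $V$ and $\zeta$ give $\E e^{|\Xi|}\le3e^{28}(1+\E e^V)(1+\E e^\zeta)\le C$.
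\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k$ attain the minimum in \eqref{eq:regret}. This index is not random, and $\sum_{m\in\mG}\Delta_m(k)=\beta|\mG|\Reg$. The shared update telescopes:
\[
\sum_{m=1}^M\{b_m(k)-\Lambda_m\}=\frac1\eta\log\frac{w_{M+1}(k)}{w_1(k)}\le\frac{\log K}\eta.
\]
Note that $\eta\le1/6$. For $m\in\mA$, admissibility and \eqref{eq:Lambda} give $b_m(k)-\Lambda_m\ge-31$. For $m\in\mG$, \eqref{eq:Lambda} and Lemma~\ref{lem:client} give $b_m(k)-\Lambda_m\ge\Delta_m(k)-\Xi_m-C\eta$. Therefore
\begin{equation}
\label{eq:final}
\beta|\mG|\Reg\le\frac{\log K}\eta+C\eta M+31|\mA|+\sum_{m\in\mG}\Xi_m.
\end{equation}
The first two terms sum to at most $C\sqrt{M\log K}$, and $\beta|\mG|\ge(1-\varrho)M\sqrt{n/80}$. Taking expectations proves the first bound.

For $0<t\le1/2$, Lemma~\ref{lem:client} and $e^x\le1+x+x^2e^{|x|}$ give $\E(e^{t\Xi_m}\mid\mF_{m-1})\le e^{Ct^2}$. By Markov's inequality, with probability at least $1-\delta$,
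\[
\sum_{m\in\mG}\Xi_m\le t^{-1}\log(1/\delta)+CtM.
\]
Take $t=\{\log(1/\delta)/M\}^{1/2}/2$ and substitute into \eqref{eq:final}. This proves the second bound. The only property of the abnormal ballots that we used is admissibility.
\end{proof}

\section{Proofs of the Remaining Results}

\begin{proof}[Proof of Proposition~\ref{prop:soft}]
Let $k$ be the best candidate, and put $x_m=q_m^{(n)}(k)/w_m(k)$. Telescoping gives $\sum_m\log(1-\gamma+\gamma x_m)\le\log K$. Each abnormal term is at least $\log(1-\gamma)\ge-2\gamma$. Each normal term is at least $\gamma\log x_m$ by concavity, and is also at least $\log\gamma+\log x_m$. Use the former bound when $\gamma=1/2$, and the latter when $2\gamma M\le|\mG|$. In both cases $\sum_{m\in\mG}\log x_m\le B$. Moreover,
\[
\log x_m=\sum_{i=1}^n\Big\{-\log\ip{q_m^{(i-1)}}{e^{-\lambda\ell_{mi}}}-\lambda\ell_{mi}(k)\Big\}.
\]
By Hoeffding's lemma, the first term in braces is at least $\lambda\ip{q_m^{(i-1)}}{\ell_{mi}}-\lambda^2/8$. For $m\in\mG$, observation $i$ is independent of $q_m^{(i-1)}$. Taking expectations gives the first claim.

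For squared loss, $a\mapsto\exp\{-(a-y)^2/2\}$ is concave on $[0,1]$ for each $y\in[0,1]$. With $\lambda=1/2$, the first term in braces is thus at least half the loss of the $q_m^{(i-1)}$-weighted prediction. Taking expectations and using the convexity of the risk to average over $i$ gives the second claim.
\end{proof}

The lower bounds use one family of problems. Let $2^d\le K$ and $0<\tau\le1/2$. For $\omega\in\{-1,1\}^d$, let $P_\omega$ be the law under which $X$ is uniform on $\{1,\dots,d\}$ and $Y\in\{0,1\}$ has conditional mean $1/2+\tau\omega_X$. Let $P_\circ$ be the point mass at $(X,Y)=(0,0)$. The candidates are the Bayes classifiers of the $P_\omega$ for zero-one loss, and their regression functions for squared loss. All candidates predict $0$ at $X=0$, and we repeat some of them to make $K$ in total.

A client with law $P_\circ$ has nonnegative excess risk over every candidate. For a client $m$ with law $P_\omega$, threshold its output at $1/2$ to obtain a guess of $\omega$. Let $e_m$ be the expected fraction of wrong coordinates. Its expected excess risk over candidate $\omega$ is at least $ge_m$, where $g=2\tau$ for zero-one loss and $g=\tau^2$ for squared loss. Note that $P_\omega$ and $P_\circ$ are compatible with one conditional distribution of $Y$ given $X$.

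\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Take $d=1$ and $\tau=1/2$. Give $\varrho M$ clients the law $P_{+1}$, another $\varrho M$ clients the law $P_{-1}$, and the rest the law $P_\circ$. For one of the two signs, the common selector gives the other candidate expected weight at least $1/2$. Declare the clients with that sign, together with those having law $P_\circ$, to be normal. This declaration does not change the data. Hence $\E\Reg\ge\varrho/\{2(1-\varrho)\}\ge\varrho/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bounds.} Both regrets are at most one. If each client applies \eqref{eq:soft} alone, Proposition~\ref{prop:soft} with $M=1$ gives the second entry of each minimum. It remains to obtain the third entry.

Let $\varrho\le1/2$. For squared loss, use Proposition~\ref{prop:soft} with $\gamma=1/2$. For bounded loss, use Theorem~\ref{thm:main} if $\log K\le M$. If $\log K>M$, use Proposition~\ref{prop:soft} with $\gamma=1/2$ and $\lambda=\sqrt{\log K/N}$, noting that $B\le4\log K$. None of these choices depends on $\varrho$.

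If $\varrho>1/2$, take $\gamma=(1-\varrho)/2$. Then
\[
\frac B{n|\mG|}\le\frac{\log K}{(1-\varrho)N}+\frac{2\Gamma}n.
\]
Apply Proposition~\ref{prop:soft}, taking $\lambda$ to be the square root of the right-hand side in the bounded-loss case.

\emph{Lower bounds.} We use Assouad's argument. Suppose that $\omega$ is uniform and that the data depend on it only through $t$ independent draws from $P_\omega$. Take $\tau=\min\{1,\sqrt{d/t}\}/8$. Flipping one coordinate of $\omega$ changes the law of these draws by a Kullback--Leibler divergence of at most $18t\tau^2/d\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Hence every guess of that coordinate is wrong with probability at least $1/4$. We apply this fact in three ways.

(1) Take $d=\lfloor\log_2K\rfloor$ and $t=(1-\varrho)N$. Give $(1-\varrho)M$ normal clients the law $P_\omega$, and give the abnormal clients the law $P_\circ$. For some $\omega$, the average of $e_m$ over the normal clients is at least $1/4$. This gives a lower bound of order $\min[1,\sqrt{\log K/\{(1-\varrho)N\}}]$ for $\mathcal R$, and its square for $\mathcal R_2$.

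(2) Take $d=1$ and $t=n$. Give $\varrho M$ clients the laws $P_{\omega_m}$ with independent uniform signs $\omega_m$, and give the rest the law $P_\circ$. For some assignment of signs, the sum of $e_m$ over these $\varrho M$ clients is at least $\varrho M/4$. The clients with one of the two signs contribute at least $\varrho M/8$. Declare those with the opposite sign to be abnormal. The expected regret is then at least $g\varrho/8$. This has order $\varrho/\sqrt n$ for $\mathcal R$, and order $\varrho/n$ for $\mathcal R_2$.

(3) Suppose $1-\varrho\le1/32$. Take $t=n$, and let $d\ge1$ be the largest integer with $2^d\le K$ and $2^d(1-\varrho)\le1/16$. Then $d\asymp\min(\log K,\Gamma)$. Give every client the law $P_{\omega_m}$ with independent uniform $\omega_m$. For some assignment, $\sum_me_m\ge M/4$. The values of $\omega$ held by fewer than $(1-\varrho)M$ clients account for at most $M/16$ clients in total. Hence some value is held by at least $(1-\varrho)M$ clients whose average $e_m$ is at least $3/16$. Declare exactly these clients to be normal. This gives a lower bound of order $\min\{1,\sqrt{d/n}\}$ for $\mathcal R$, and its square for $\mathcal R_2$.

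The stated lower bounds follow from (1) and (2) when $1-\varrho>1/32$, and from (1) and (3) otherwise. In all three constructions the clients hold independent i.i.d.\ samples, and the normal clients share one conditional distribution.

\emph{Identically distributed normal clients.} Construction (1) is already of this form. For $0<\varrho\le1/2$, we replace (2) by the standard two-point argument for corrupted batches \citep{qiaovaliant2018}. Take $d=1$, $\epsilon=\varrho/8$ and $\tau=\epsilon/(3\sqrt n)$. Pinsker's inequality gives $\TV(P_{+1}^n,P_{-1}^n)\le\epsilon$. The measure $(1-\epsilon)\max(P_{+1}^n,P_{-1}^n)$ therefore has mass at most one. So there are laws $Q_{+1}$ and $Q_{-1}$ on samples of size $n$ such that
\[
(1-\epsilon)P_{+1}^n+\epsilon Q_{+1}=(1-\epsilon)P_{-1}^n+\epsilon Q_{-1}.
\]
Draw $\omega$ uniformly. Make each client abnormal independently with probability $\epsilon$. Give it a sample from $Q_\omega$ if it is abnormal, and from $P_\omega^n$ otherwise. The data are independent of $\omega$, so each client's guess is wrong with probability $1/2$. Markov's inequality gives $\mathbb P(|\mA|>\varrho M)\le1/8$. Thus, for each client, with probability at least $1/2-\epsilon-1/8\ge1/4$, the client is normal, its guess is wrong, and $|\mA|\le\varrho M$. Averaging over the clients shows that some pair $(\omega,\mA)$ with $|\mA|\le\varrho M$ has $\E\Reg\ge\tau/2=\varrho/(48\sqrt n)$.
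\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
The proof of Theorem~\ref{thm:minimax} gives, for every $K$, a procedure that does not use $\varrho\le1/2$ and has expected regret at most $C$ times \eqref{eq:rate}. It remains to choose the candidates.

For (b), take a $1/(L\sqrt N)$-net of $\Theta$ with at most $(1+2rL\sqrt N)^p$ points. Its best point has normal-client risk within $N^{-1/2}$ of the infimum.

For (a), pool the covariates of the first $\lfloor n/2\rfloor$ observations of all clients. Keep one classifier for each labeling of these points that the class realizes. By Sauer's lemma, there are at most $e^D$ candidates. Validate on the remaining observations, for which Condition~\ref{ass:fresh} holds conditionally on the first halves.

Let $R_\mG$ be the average normal-client risk, and let $\widehat R_\mG$ be its empirical version on the normal first halves. These contain at least $N/6$ independent observations. Each fixed classifier $f$ has a representative $f'$ among the candidates with $\widehat R_\mG(f')=\widehat R_\mG(f)$, whatever the abnormal covariates are. Hence
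\[
\E R_\mG(f')-R_\mG(f)\le\E\sup_{\tilde f}\{R_\mG(\tilde f)-\widehat R_\mG(\tilde f)\}\le C\sqrt{D/N},
\]
where the supremum runs over the class. The last step uses symmetrization, Sauer's lemma and Massart's finite-class bound, none of which requires identical distributions. Taking the infimum over $f$ completes the proof.
\end{proof}

\end{document}
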